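# Online Boosting without Importance Weights Needs Θ(1/(εγ²)) Weak Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies of a weak online learner a booster needs when the examples are chosen adaptively and the learner does not accept importance weights. For edge $\gamma$ and error rate $\epsilon$, Beygelzimer, Kale and Luo gave the answer $\Theta(\gamma^{-2}\ln(1/\epsilon))$, both with importance weights and with rejection sampling in their place. We show that the two cases differ exponentially in their dependence on $\epsilon$. Without weights, every booster in their framework needs $\Omega(1/(\epsilon\gamma^2))$ copies. This holds even though the weak learner withstands adaptive adversaries and the adversary sees only the booster's predictions. In particular, the sampling version of Online BBM requires a stronger assumption than the one stated for it. A new booster based on sequential tests matches our lower bound and also has optimal excess loss.

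## 1 Introduction

We ask how many weak learners are needed for online boosting. An online booster runs several copies of an algorithm whose error rate is $\frac12-\gamma$, controls what each copy is trained on, and combines their votes to reach error rate $\epsilon$.

Chen, Lin and Lu (2012) achieved this with $O(1/(\epsilon\gamma^2))$ copies of a learner that accepts importance weights. Beygelzimer, Kale and Luo (2015), henceforth BKL, made two advances. Their algorithm, Online BBM, uses only $O(\gamma^{-2}\ln(1/\epsilon))$ copies. They also replaced the weights by rejection sampling, so that an ordinary online learner would suffice. They proved a lower bound of $\Omega(\gamma^{-2}\ln(1/\epsilon))$ as well. Its extensions to multiclass prediction and ranking (Jung, Goetz and Tewari, 2017; Jung and Tewari, 2018) are also logarithmic in $1/\epsilon$, and we know of no stronger bound.

We show that against an adaptive adversary these two advances cannot be had together:

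1. Without importance weights, every booster with $N$ copies can be forced to an error rate of $\Omega(\min\{1,1/(\gamma^2N)\})$.
2. Consequently, the error rate $\exp(-N\gamma^2/2)$ in Theorem 2 of BKL does not follow from their weak learning assumption. Section 2.1 locates the gap and lists the cases in which their analysis stands.
3. Under that same assumption, $O(1/(\epsilon\gamma^2))$ copies do suffice.

Table 1 summarizes the picture. Here $S$ is the excess loss of the weak learner.

**Table 1.** The number of weak learners needed for error rate $\epsilon$.

| Weights? | Examples | Optimal $N$ | Excess loss | Source |
|---|---|---|---|---|
| yes | adaptive | $\Theta(\gamma^{-2}\ln\frac1\epsilon)$ | $\tilde O(S/\gamma)$ | BKL |
| no | fixed in advance | $\Theta(\gamma^{-2}\ln\frac1\epsilon)$ | $\tilde O(S/\gamma+1/\gamma^2)$ | BKL |
| no | adaptive | $\Theta(1/(\epsilon\gamma^2))$ | $\tilde O(S/\gamma)$ | Theorem 1 |

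Stronger oracles change the question. For instance, Noarov and Roth (2026) need only one copy of a real-valued learner with a second-order regret bound.

Our lower bound borrows two ideas from adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). One is to trace a participant by correlating outputs with a random code (Tardos, 2008). The other is to encrypt the code so that the algorithm under attack cannot read it. Leakage of internal randomness is also central to robust streaming (Hassidim et al., 2020; Kaplan et al., 2021). There the base algorithm is guaranteed only on fixed inputs. Our weak learner must survive *every* adaptive adversary on its own, and may break only through the way a booster uses it. Our algorithm is a cascade of sequential tests in the style of Wald (1945).

## 2 Setup and Assumptions

Examples have the form $(x,f(x))$ for a target $f:\mathcal X\to\{-1,1\}$. An online learner $\mathrm{WL}$ has a private random seed. Its prediction $\mathrm{WL}(x)$ is a function of the seed, the examples *passed* to it so far, and $x$. *Evaluating* this prediction does not change the learner's state.

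In the *standard protocol*, an adversary chooses $x_t$, the learner predicts $\hat y_t$, and the example $(x_t,y_t)$ with $y_t=f(x_t)$ is passed to the learner. The adversary knows $f$, the algorithm and all earlier predictions, but not the seed. Following BKL, we call $\mathrm{WL}$ a *$(\gamma,S,\delta)$-weak learner* if, against every such adversary, with probability at least $1-\delta$,

$$\sum_{t=1}^T \mathbf 1\{\hat y_t\ne y_t\}\le(\tfrac12-\gamma)T+S\qquad\text{for all }T. \tag{1}$$

Equivalently, $\sum_{t\le T}(y_t\hat y_t-2\gamma)\ge-2S$. BKL state (1) for each fixed $T$. Requiring it for all $T$ at once only strengthens our lower bound. Under the fixed-$T$ version, a union bound gives our upper bound for each $T$ with failure probability $(NT+1)\delta$.

A *booster* maintains $N$ copies $\mathrm{WL}^1,\dots,\mathrm{WL}^N$ with independent seeds. In round $t$ it receives $x_t$, evaluates any copies it likes on $x_t$, and predicts $\hat y_t$. It then receives $y_t$, may evaluate further copies on $x_t$, and finally passes $(x_t,y_t)$ to a subset of the copies. It may use randomness and unlimited time and memory. It knows $\mathcal X,\gamma,S,\delta$, and has no other access to $f$ or $\mathrm{WL}$. The sampling versions of Online BBM and AdaBoost.OL are boosters in this sense. We write $M(T)$ for the number of mistakes the booster makes in the first $T$ rounds.

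Our main result combines Theorems 2 and 3 below.

**Theorem 1.** *Let $0<\gamma\le\frac1{10}$, $0<\epsilon<\frac16$, $0<\delta<1$ and $S\ge(1+\ln(2/\delta))/(4\gamma)$. Suppose a booster guarantees $M(T)\le\epsilon T+o(T)$, with probability bounded away from zero, for all $(\gamma,S,\delta)$-weak learners and all adaptive adversaries. Then*

$$N\ge\frac1{2640\,\epsilon\gamma^2}.$$

*Conversely, there is a booster with $N\le45/(\epsilon\gamma^2)$ that guarantees $M(T)\le\epsilon T+\tilde O(S/\gamma)$ for all $T$, with probability at least $1-(N+1)\delta$.*

We use the Hoeffding and Azuma inequalities throughout. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

### 2.1 Discussion of Rejection Sampling

Say that a booster *peeks* at a copy if it evaluates that copy on $x_t$ and then does not pass it the example.

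**Lemma 1.** *If a booster never peeks, then each copy satisfies (1) on the sequence passed to it with probability at least $1-\delta$.*

*Proof.* Fix a copy. If it is evaluated in a round, it is passed the example whatever it predicts. If it is not evaluated, the decision to pass is made without seeing its prediction. So the adversary, the booster and the other copies together form an adversary for this copy in the standard protocol. ∎

Online BBM peeks whenever it rejects an example. Lemma 1 of BKL nevertheless applies (1) to the accepted examples, on the grounds that (1) allows adaptivity. But predictions on rejected examples influence $\hat y_t$, and through it the later examples. Inequality (1) makes no promise against an adversary who has this extra information.

The analysis of BKL is unaffected in three cases:

- The examples are fixed in advance. Then the input to each copy in Online BBM is independent of that copy's seed.
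- The learner accepts importance weights. Then every example is passed, possibly with weight zero.
- The guarantee (1) survives extra evaluations, as it does for Hedge with a fresh draw at every evaluation.

Theorem 1 shows that some such additional hypothesis is necessary, whichever booster is used.

## 3 An Algorithm That Does Not Peek

Think of $\sum_t(y_t\hat y_t-2\gamma)$, taken over the examples passed to a copy, as credit that the copy can later spend on bad predictions. A booster that does not peek grants credit for each correct vote it reads. It should therefore stop reading as soon as one label has a clear lead. After a mistake it can take credit back by passing the example to many copies.

Algorithm 1 applies this idea in stages, each of which halves the error rate. Let $b=\lceil1/\gamma\rceil$ and $d=\lceil\log_2(1/\epsilon)\rceil$. There are $d$ disjoint *panels*, and panel $j$ has $K_j=5\cdot2^jb^2$ copies.

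> **Algorithm 1: Boost-by-Review** (round $t$)
>
> 1. Receive $x_t$ and set $\hat y_t^0=1$.
> 2. For $j=1,\dots,d$:
>    - Evaluate the copies of panel $j$ in a fresh uniformly random order, keeping the running sum $s$ of the values $\hat y_t^{j-1}\mathrm{WL}^i(x_t)$.
>    - Stop when $s=b$, when $s=-jb$, or when the panel is exhausted.
>    - Set $\hat y_t^j=\hat y_t^{j-1}$ if $s\ge0$, and $\hat y_t^j=-\hat y_t^{j-1}$ otherwise.
> 3. Predict $\hat y_t^d$ and receive $y_t$.
> 4. For each $j$: if $\hat y_t^j=y_t$, pass the example to the evaluated copies of panel $j$. Otherwise pass it to all of panel $j$.

**Theorem 2.** *Let $\gamma\in(0,\frac12)$, $\epsilon\in(0,1)$ and $\Delta=2S/\gamma+\ln(d/\delta)$. Algorithm 1 uses $N\le45/(\epsilon\gamma^2)$ copies. For every $(\gamma,S,\delta)$-weak learner and every adaptive adversary, with probability at least $1-(N+1)\delta$,*

$$M(T)\le\epsilon T+\tfrac43\Delta\qquad\text{for all }T.$$

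*On the same event, the number of evaluations and the number of updates in $T$ rounds are each at most $5b^2dT+\frac43N\Delta$.*

The excess loss matches the $\Omega(S/\gamma)$ bound in Theorem 3 of BKL, up to the additive term $\ln(d/\delta)$. The amortized number of calls per round is $O(\gamma^{-2}\ln(1/\epsilon))$, as for Online BBM.

*Proof.* We have $N\le10\cdot2^db^2\le20b^2/\epsilon$ and $b\le3/(2\gamma)$, which gives the bound on $N$. The algorithm never peeks. By Lemma 1, all copies satisfy (1) except with probability $N\delta$.

Fix a panel $j$ and write $K=K_j$. For $i$ in the panel, let $z_t^i=y_t\mathrm{WL}^i(x_t)$, whether or not copy $i$ is evaluated. Let $\mu_t$ be the average of these $K$ values. Let $P_t$ be the set of copies in the panel that are passed example $t$, and let $F_j=\sum_{t\le T}|P_t|$. Let $M_j$ count the rounds $t\le T$ with $\hat y_t^j\ne y_t$. Then $M_j\le F_j/K$.

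The partial sums of the $z_t^i$, in the random order, form a walk that is stopped at an upper barrier $\beta_t^+$ or a lower barrier $-\beta_t^-$. The pair $(\beta_t^+,\beta_t^-)$ equals $(b,jb)$ if $\hat y_t^{j-1}=y_t$, and $(jb,b)$ otherwise. Define

$$X_t=\mathbf 1\{\hat y_t^j\ne y_t\}\max\{\mu_t/\gamma-1,\,0\}.$$

If the panel is right, then $\sum_{i\in P_t}z_t^i\le\beta_t^+$. If it is wrong, this sum is $K\mu_t\le\gamma|P_t|+\gamma KX_t$. Summing (1) over the panel therefore gives

$$2\gamma F_j-2SK\le\sum_{t\le T}\sum_{i\in P_t}z_t^i\le bT+jbM_{j-1}+\gamma F_j+\gamma K\sum_{t\le T}X_t.$$

Since $b/(\gamma K)\le2^{-j}/5$ and $j2^{-j}\le\frac12$, we obtain

$$\frac{F_j}K\le\frac{2S}\gamma+\frac{2^{-j}T}5+\frac{M_{j-1}}{10}+\sum_{t\le T}X_t. \tag{2}$$

To bound the last sum, condition on all seeds and on everything that precedes the draw of panel $j$'s order in round $t$. If $\mu_t\le\gamma$, then $X_t=0$. Otherwise the majority of the panel is right, so the panel errs only if the walk hits $-\beta_t^-$. Let $Q=K(1-\mu_t)/2$ be the number of wrong votes. By the reflection principle, the walk hits that level with probability at most

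$$\binom K{Q-\beta_t^-}\Big/\binom KQ\le\Big(\frac Q{K-Q}\Big)^{\beta_t^-}\le e^{-2\mu_t\beta_t^-}.$$

Because $\beta_t^-\ge1/\gamma$, the function $\mu\mapsto\mu/\gamma-1-2\mu\beta_t^-$ is decreasing. So in all cases the conditional expectation of $e^{X_t}$ is at most

$$1+e^{-2\gamma\beta_t^-}\le\exp\big(e^{-2j}+e^{-2}\mathbf 1\{\hat y_t^{j-1}\ne y_t\}\big).$$

By Ville's inequality, with probability at least $1-\delta/d$,

$$\sum_{t\le T}X_t\le e^{-2j}T+e^{-2}M_{j-1}+\ln(d/\delta)\qquad\text{for all }T.$$

Substitute this into (2), using $e^{-2j}\le0.3\cdot2^{-j}$ and $e^{-2}\le0.15$:

$$M_j\le F_j/K_j\le\tfrac14M_{j-1}+\tfrac12\,2^{-j}T+\Delta.$$

Take a union bound over $j$. Since $M_0\le T$, induction gives $M_j\le F_j/K_j\le2^{-j}T+\frac43\Delta$. The case $j=d$ is the mistake bound. Summing $F_j$ over $j$ bounds the updates, and every evaluation is followed by an update. ∎

## 4 A Matching Lower Bound

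In this section $\gamma\le\frac1{10}$, and we set

$$\theta=5\gamma,\qquad\kappa=\frac\gamma2,\qquad D=\theta\ln\frac{1+\theta}{1-\theta},\qquad p=\min\Big\{\frac13,\frac1{1320\gamma^2N}\Big\}.$$

Since $\theta\le\frac12$, we have $D\le2.2\,\theta^2=55\gamma^2$, and hence $12DNp\le\frac12$.

**Theorem 3.** *Let $\delta\in(0,1)$ and $S=(1+\ln(2/\delta))/(4\gamma)$. There are a countable domain $\mathcal X$ and times $T_1<T_2<\cdots$ with the following property. For every booster with $N$ copies, there are a target, a $(\gamma,S,\delta)$-weak learner, and an adversary that observes only the booster's predictions, such that almost surely*

$$\liminf_{k\to\infty}\frac{M(T_k)}{T_k}\ge\frac p2.$$

The weak learner has two features. First, it falls back on predicting $+1$ when most of its training examples are positive. If a fraction $p$ of the labels are negative, each copy then gives only $O(pT)$ informative votes on examples passed to it. A good prediction needs about $1/\gamma^2$ such votes, so a booster with few copies has to peek.

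Second, the learner quits if it is shown evidence that someone knows about votes it cast on examples it was not passed. In the standard protocol this almost never happens. The main work is to extract such evidence from the predictions of an arbitrary booster that benefits from peeking.

### 4.1 The Weak Learner

Choose an integer $L\ge2$ with $\sum_{n\ge L}2n\exp(-n^{1/3}/2)\le\delta/2$. Set

$$T_0=0,\qquad n_k=(T_{k-1}+L)^4,\qquad T_k=T_{k-1}+n_k.$$

*Epoch* $k$ is the interval $I_k=\{T_{k-1}+1,\dots,T_k\}$. A *message* of epoch $k$ is an element of

$$\mathcal M_k=\{0,1\}^k\times\{-1,0,1\}^{T_{k-1}}.$$

Its two parts are called a *name* and a *record*. A *guess* about epoch $k$ is a vector in $\{-1,0,1\}^{I_k}$.

For $t\in I_k$, let $\mathcal C_t$ be the finite set of triples $(y,c,G)$, where $y\in\{-1,1\}$ is a label, $c:\mathcal M_k\to\{-1,1\}$ is a code, and $G$ is a set of guesses about epochs before $k$. The domain is

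$$\mathcal X=\{(t,u):t\ge1,\ u\in\mathcal C_t\}.$$

Let $\pi=(\pi_t)$ be a sequence of permutations of the sets $\mathcal C_t$. The instance $(t,u)$ has *time stamp* $t$ and *content* $\pi_t(u)$. The target $f$ returns the label in the content. The weak learner and all adversaries know $\pi$, and the booster does not.

The learner's seed consists of an infinite uniform bit string (its name), uniform signs $r_t$, and uniform numbers $U_t,V_t\in[0,1)$ for $t\ge1$, all independent. It stores a number $\lambda$, initially $1$, a record $(\rho_t)_{t\ge1}$, initially zero, and a set of guesses, initially empty. On an instance with time stamp $t\in I_k$ and content $(y,c,G)$, it follows the first rule that applies.

1. **Stale.** If it has already been passed an example with time stamp at least $t$, it predicts $y$.
2. **Quit.** Consider the stored guesses together with $G$. Suppose that for some $\ell$ they include at most $n_\ell$ guesses about epoch $\ell$, and one of these, $g$, satisfies
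$$g_s\rho_s=0\ \text{ for all }s\in I_\ell\qquad\text{and}\qquad\Big|\sum_{s\in I_\ell}g_sr_s\Big|>n_\ell^{2/3}. \tag{3}$$
Then it predicts $+1$.
3. **Vote.** Let $m\in\mathcal M_k$ consist of the first $k$ bits of its name and $(\rho_s)_{s\le T_{k-1}}$. Set $\xi_t=1$ if
$$U_t<\tfrac12\big(1+\theta+\kappa c(m)+\kappa r_t\big),$$
and $\xi_t=-1$ otherwise. If $V_t<\lambda$, it predicts $+1$. Otherwise it *speaks*, and predicts $y\xi_t$.

Passing a stale example has no effect. When any other example is passed, the learner adds $G$ to its stored guesses and replaces $\lambda$ by the projection of $\lambda+\gamma(y-4\gamma)$ onto $[0,1]$. If it spoke on that example, it also sets $\rho_t=\xi_t$.

The update of $\lambda$ is online gradient ascent (Zinkevich, 2003), so the fallback costs little. The next lemma is proved in Appendix A.

**Lemma 2.** *For every $\pi$, this is a $(\gamma,S,\delta)$-weak learner with $S=(1+\ln(2/\delta))/(4\gamma)$.*

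**Lemma 3.** *Suppose a copy has been passed $\nu$ negative examples. Then it has spoken on at most $4\nu$ of the positive examples passed to it.*

*Proof.* The copy speaks only when $\lambda<1$. A positive example passed at such a time either raises $\lambda$ by at least $0.6\gamma$ or returns it to $1$. The total increase of $\lambda$ is at most its total decrease, which is at most $1.4\gamma\nu$. There are at most $\nu$ returns to $1$. So the count is at most $\frac73\nu+\nu$. ∎

We now draw the permutations $\pi_t$ independently and uniformly, and fix them at the end by averaging. In round $t$, our adversaries choose a content without using $\pi_t$, and present the instance with time stamp $t$ and that content. By induction on $t$, the instances $x_t$ are then independent and uniform among those with time stamp $t$. They are also jointly independent of the seeds, the booster's coins, and the labels and codes that the adversary draws. No instance is stale.

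### 4.2 Boosters That Do Not Peek

This case shows where the factor $1/\epsilon$ comes from, and it needs neither adaptivity nor a long horizon. For all $u>0$ and $\chi\in\{0,1\}$,

$$\chi u\le2\chi+2(u-1-\ln u), \tag{4}$$

because $\ln u\le u-1$ and $2\ln u\le u$.

**Proposition 1.** *For every booster that never peeks and every $T$, there are a choice of $\pi$ and a random sequence of examples, drawn in advance, for which $\mathbb E\,M(T)\ge pT/2$. This remains true if the booster may replace copies by fresh ones between rounds.*

*Proof.* Draw independent labels with $\Pr[y_t=-1]=p$, and use $c\equiv-1$ and $G=\emptyset$. The variables $\xi_t^i$ of the different copies are then independent with mean $\theta-\kappa$.

Condition on the past, on $x_t$, on the booster's coins and on all $V_t^i$. Let $P_\pm$ be the law of the evaluations the booster makes before predicting, given $y_t=\pm1$. By the chain rule, $\mathrm{KL}(P_+\|P_-)$ is at most $D$ times the expected number, under $P_+$, of evaluated copies that speak. Taking the $P_+$-expectation of (4), with $u$ the likelihood ratio $dP_-/dP_+$, gives

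$$P_-[\hat y_t=-1]\le2P_+[\hat y_t=-1]+2\,\mathrm{KL}(P_+\|P_-).$$

Since $p\le\frac13$, the conditional probability of a mistake is at least $p-2p\,\mathrm{KL}(P_+\|P_-)$.

Every evaluated copy is passed the example, and each negative example is passed to at most $N$ copies. By Lemma 3, the expected sum of the divergences over $T$ rounds is at most $4DNpT/(1-p)\le6DNpT$. Hence $\mathbb E\,M(T)\ge pT(1-12DNp)\ge pT/2$. Some $\pi$ attains this average. ∎

### 4.3 The Adversary

A general booster may use a peeked vote indirectly, for example only to decide which other copies to train. To detect this, the adversary has to learn the copies' records. It decodes them from the messages that the copies embed in their later votes.

In each round the adversary independently draws a label with $\Pr[y_t=-1]=p$ and a uniformly random code $c_t$. It presents the content $(y_t,c_t,G)$, where $G$ is the set of guesses it issued before the current epoch.

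It also keeps a set of *accepted* messages, initially empty. A *test* for epoch $\ell$ is a vector

$$h_t=\mathbf 1\{y_t=1,\ \hat y_t=a,\ \sigma_t^1=w_1,\dots,\sigma_t^q=w_q\},\qquad t\in I_\ell.$$

Here $a\in\{-1,1\}$, $0\le q\le N$, each $w_j\in\{-1,0,1\}$, and each $\sigma^j$ is the record in an accepted message of an epoch later than $\ell$. A test $h$ *matches* a set $Z\subseteq\mathcal M_\ell$ with $1\le|Z|\le N$ if

$$\Big|\sum_{t\in I_\ell}h_t\prod_{m\in Z}c_t(m)\Big|>n_\ell^{2/3}.$$

At the end of epoch $k$, the adversary goes through $\ell=k,k-1,\dots,1$. For every matching pair $(h,Z)$ of epoch $\ell$ and every $m\in Z$, it accepts $m$. It also issues the guess

$$g_t=h_t\prod_{m'\in Z\setminus\{m\}}c_t(m'),\qquad t\in I_\ell,$$

unless it has already issued $n_\ell$ distinct guesses about epoch $\ell$. Nothing is ever retracted.

### 4.4 General Boosters

The set $G$ is constant within an epoch, and the records of completed epochs are final. So whether a copy quits is determined at the start of each epoch. Quitting is permanent, because $G$ only grows and always respects the limits $n_\ell$.

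Let $R_k$ be the set of copies that have not quit in epoch $k$. Each $i\in R_k$ uses a single message $m_k^i$ throughout the epoch, and we say that this message is *sent*. The variable $\xi_t^i$ is defined whether or not copy $i$ is evaluated. Put

$$\phi(\xi)=\frac\xi{1+\theta\xi}=\frac{\xi-\theta}{1-\theta^2},\qquad\Lambda(\xi)=\frac{1-\theta\xi}{1+\theta\xi}=1-2\theta\phi(\xi)\qquad(\xi=\pm1).$$

For $J\subseteq R_k$, write $\phi_t^J=\prod_{j\in J}\phi(\xi_t^j)$ and $\Lambda_t^J=\prod_{j\in J}\Lambda(\xi_t^j)$. We write $\sum^+$ for a sum over the rounds of $I_k$ with $y_t=1$, and $\sum^{+,a}$ if we also require $\hat y_t=a$.

A *genuine test* for epoch $k$ is a vector of the form

$$h_t=\mathbf 1\{y_t=1,\ \hat y_t=a,\ \rho_t^i=w_i\text{ for all }i\in C\},\qquad t\in I_k, \tag{5}$$

where $C\subseteq\{1,\dots,N\}$ and $w\in\{-1,0,1\}^C$. There are at most $2\cdot4^N$ of them. The following concentration bounds are proved in Appendix B.

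**Lemma 4.** *Almost surely, the following hold for all large $k$, with $n=n_k$.*

*(i) The sent messages are distinct, and no genuine test matches a set containing a message that was not sent.*

*(ii) For every genuine test $h$, every $J\subseteq R_k$ and every $i\in J$, both*

$$\sum_{t\in I_k}h_t\prod_{j\in J}c_t(m_k^j)\qquad\text{and}\qquad\sum_{t\in I_k}h_t\,r_t^i\prod_{j\in J\setminus\{i\}}c_t(m_k^j)$$

*are within $n^{2/3}$ of $\kappa^{|J|}\sum_{t\in I_k}h_t\phi_t^J$.*

*(iii) Up to additive errors of $n^{2/3}$, the epoch has $pn$ negative examples, $\sum^+(\xi_t^i-\theta)=0$ for each $i\in R_k$, and for $a=\pm1$,*

$$\#\{t\in I_k:y_t=-1,\ \hat y_t=a\}=\frac p{1-p}\sum\nolimits^{+,a}\Lambda_t^{R_k}. \tag{6}$$

The next lemma is the heart of the proof. It says that, given the records of a certain set of copies, the booster's predictions are eventually uninformative about all remaining votes. This is an empirical version of the subcube structure behind the partition bound of Jain and Klauck (2010).

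**Lemma 5.** *Almost surely, there are sets $C\subseteq R$ such that the following hold for all large $k$. First, $R_k=R$. Second, let $h$ be any test (5) with this set $C$, and let $J\subseteq R$ be nonempty and disjoint from $\{i\in C:w_i\ne0\}$. Then*

$$\Big|\sum_{t\in I_k}h_t\phi_t^J\Big|\le2\kappa^{-N}n_k^{2/3}. \tag{7}$$

*Proof.* The sets $R_k$ decrease, so they are eventually equal to some set $R$. Choose $k_0$ such that, for all $k\ge k_0$, we have $R_k=R$, $n_k>2\cdot8^N$, and the conclusions of Lemma 4.

We claim that every accepted message of an epoch $k\ge k_0$ was sent. Otherwise, consider the first acceptance that violates the claim. The test responsible is built from previously accepted messages of later epochs, and all of these were sent. So it is a genuine test or is identically zero. This contradicts Lemma 4(i).

It follows that each guess about an epoch $k\ge k_0$ is determined by a genuine test and a set of sent messages. There are at most $2\cdot8^N$ such guesses, so the limit $n_k$ never prevents one from being issued.

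Let $C$ be the set of $i\in R$ for which $m_k^i$ is accepted, at some time, for infinitely many $k$. Increase $k_0$ so that no message $m_k^i$ with $k\ge k_0$ and $i\in R\setminus C$ is ever accepted.

Suppose that (7) fails for some $k\ge k_0$, $h$ and $J$. Then both sums in Lemma 4(ii) exceed $n_k^{2/3}$ in absolute value. At some finite time the adversary has accepted, from every copy in $C$, a message of an epoch later than $k$. From then on $h$ is one of its tests, and $h$ matches $\{m_k^j:j\in J\}$. All these messages are accepted, so $J\subseteq C$.

Take any $i\in J$. Then $w_i=0$, so the issued guess $g_t=h_t\prod_{j\in J\setminus\{i\}}c_t(m_k^j)$ satisfies $g_t\rho_t^i=0$ throughout $I_k$. The second sum in Lemma 4(ii) is $\sum_tg_tr_t^i$. So (3) holds and copy $i$ quits, which contradicts $i\in R$. ∎

*Proof of Theorem 3.* Work on the almost sure event of Lemmas 4 and 5. Let $k\to\infty$, write $n=n_k$, and note that $T_{k-1}=o(n)$. Define $B_t=\{i\in C:\rho_t^i\ne0\}$.

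The tests (5) with the set $C$ partition the positive rounds of the epoch into at most $2\cdot3^N$ classes. On each class, $B_t$ is a constant set $B$. The value $\Lambda_t^B$ is constant there too, because $\xi_t^i=\rho_t^i=w_i$ for $i\in B$. Now expand

$$\Lambda_t^R=\Lambda_t^B\Big(1+\sum_{\emptyset\ne J\subseteq R\setminus B}(-2\theta)^{|J|}\phi_t^J\Big)$$

and apply (7) on each class. Together with (6), this gives

$$\#\{t\in I_k:y_t=-1,\ \hat y_t=a\}=\frac p{1-p}\sum\nolimits^{+,a}\Lambda_t^{B_t}+o(n). \tag{8}$$

Sum (8) over $a$. Since there are $pn+o(n)$ negative examples, we get

$$\sum\nolimits^+\big(\Lambda_t^{B_t}-1\big)=o(n). \tag{9}$$

Next, (7) with $J=\{i\}$ gives $\sum^+\mathbf 1\{i\notin B_t\}(\xi_t^i-\theta)=o(n)$ for each $i\in R$. By Lemma 4(iii), the same holds with $\mathbf 1\{i\in B_t\}$ in place of $\mathbf 1\{i\notin B_t\}$. Since $-\ln\Lambda(\xi)=\xi D/\theta$, it follows that

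$$-\sum\nolimits^+\ln\Lambda_t^{B_t}=D\sum\nolimits^+|B_t|+o(n)\le4DNpn+o(n). \tag{10}$$

The inequality is Lemma 3, since every copy in $B_t$ spoke on example $t$ and was passed it.

Let $M^+$ be the number of mistakes on positive examples in the epoch. Sum (4) over the positive rounds, with $u=\Lambda_t^{B_t}$ and $\chi=\mathbf 1\{\hat y_t=-1\}$. By (9) and (10),

$$\sum\nolimits^{+,-1}\Lambda_t^{B_t}\le2M^++8DNpn+o(n).$$

By (8) and $p\le\frac13$, the booster is therefore right on at most $M^++12DNp^2n+o(n)$ negative examples. Its total number of mistakes in the epoch is at least

$$M^++pn-\big(M^++12DNp^2n\big)-o(n)\ge\frac{pn}2-o(n).$$

Since $T_k=n+o(n)$, the claimed bound holds almost surely over $\pi$ and the run. By Fubini's theorem, it holds almost surely for some fixed $\pi$. By Lemma 2, the learner for that $\pi$ is a $(\gamma,S,\delta)$-weak learner. ∎

The lower bound in Theorem 1 follows, because its hypothesis forces $\epsilon\ge p/2=\min\{\frac16,1/(2640\gamma^2N)\}$.

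Like the lower bound of BKL, Theorem 3 is a black-box statement. It is asymptotic in $T$, and it concerns their framework of $N$ fixed copies that are used only on the current example. We make no claim about boosters that clone copies, replay stored examples, or combine peeking with restarts.

## References

- A. Beygelzimer, S. Kale and H. Luo. Optimal and adaptive algorithms for online boosting. *ICML*, 2015. arXiv:1502.02651.
- S.-T. Chen, H.-T. Lin and C.-J. Lu. An online boosting algorithm with theoretical justifications. *ICML*, 2012.
- M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.
- R. Jain and H. Klauck. The partition bound for classical communication complexity and query complexity. *CCC*, 2010.
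- Y. H. Jung, J. Goetz and A. Tewari. Online multiclass boosting. *NIPS*, 2017.
- Y. H. Jung and A. Tewari. Online boosting algorithms for multi-label ranking. *AISTATS*, 2018.
- H. Kaplan, Y. Mansour, K. Nissim and U. Stemmer. Separating adaptive streaming from oblivious streaming. arXiv:2101.10836, 2021.
- G. Noarov and A. Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.
- T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.
- A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2), 1945.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proof of Lemma 2

Fix $\pi$ and an adversary in the standard protocol. Consider the modified learner in which rule 2 is deleted. On the same seed, the two learners have the same run until rule 2 first applies. So it suffices to bound by $\delta/2$ the probability of each of two events in the modified run.

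*The condition of rule 2 is met at some time.* Fix $\ell$ and $q\le n_\ell$. Let $g$ be the $q$-th distinct guess about epoch $\ell$ to appear in a non-stale instance, with ties broken in a fixed order. That instance has a time stamp beyond $I_\ell$, so $(\rho_s)_{s\in I_\ell}$ is already final when $g$ appears.

The run reads $r_s$ only if the learner speaks at time stamp $s$, and the decision to speak is made without reading $r_s$. Every example is passed in the standard protocol, so speaking makes $\rho_s\ne0$. Hence, given the record and the history up to the appearance of $g$, the signs $r_s$ with $s\in I_\ell$ and $\rho_s=0$ are independent and uniform. By Hoeffding's inequality, $g$ satisfies (3) with probability at most $2\exp(-n_\ell^{1/3}/2)$. The sum over $q$ and $\ell$ is at most $\delta/2$, by the choice of $L$.

*Inequality (1) fails.* Stale examples are predicted correctly and can be ignored. Index the other rounds by $q=1,2,\dots$, and let $z_q=y_q\hat y_q$ and $v_q=y_q-4\gamma$. Let $\bar z_q$ be the expectation of $z_q$ given the past and the current example. Each such round has a new time stamp, so its variables $U$ and $V$ are fresh. Since $\theta-2\kappa=4\gamma$,

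$$\bar z_q\ge\lambda_qy_q+(1-\lambda_q)4\gamma=4\gamma+\lambda_qv_q.$$

We have $\lambda_{q+1}^2\le(\lambda_q+\gamma v_q)^2$, $\lambda_1=1$ and $v_q^2\le2$. Telescoping gives $\sum_{q\le Q}\lambda_qv_q\ge-\frac1{2\gamma}-\gamma Q$, and so

$$\sum_{q\le Q}\bar z_q\ge3\gamma Q-\frac1{2\gamma}.$$

By Hoeffding's lemma, $\exp\big(2\gamma\sum_{q\le Q}(\bar z_q-z_q)-2\gamma^2Q\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$,

$$\sum_{q\le Q}(\bar z_q-z_q)\le\gamma Q+\frac{\ln(2/\delta)}{2\gamma}\qquad\text{for all }Q.$$

The last two displays give $\sum_{q\le Q}(z_q-2\gamma)\ge-2S$, which is (1). ∎

## B Proof of Lemma 4

Almost surely the $N$ infinite names are distinct, so the sent messages are distinct for all large $k$. Condition on the names and on the run before epoch $k$, and assume that the messages of epoch $k$ are distinct.

The triples $(c_t(m_k^i),r_t^i,\xi_t^i)$, for $t\in I_k$ and $i\in R_k$, are then independent. Each takes the value $(c,r,\xi)\in\{-1,1\}^3$ with probability

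$$\tfrac18\big(1+\xi(\theta+\kappa c+\kappa r)\big).$$

In particular, the $\xi_t^i$ are independent with mean $\theta$, and

$$\mathbb E[c_t(m_k^i)\mid\xi_t^i]=\mathbb E[r_t^i\mid\xi_t^i]=\kappa\phi(\xi_t^i).$$

*Parts (i) and (ii).* Condition further on the booster's coins and on all $x_t,y_t,V_t^i,\xi_t^i$ in the epoch. These determine the booster's actions and the records, and so they determine every genuine test. Under this conditioning, the pairs $(c_t(m_k^i),r_t^i)$ remain independent across $t$ and $i$, with the means just computed. The code bits of unsent messages remain uniform and independent of everything else.

So each sum in (ii) has independent terms in $[-1,1]$ and mean $\kappa^{|J|}\sum_th_t\phi_t^J$. Each matching sum that involves an unsent message has independent terms in $[-1,1]$ and mean zero. By Hoeffding's inequality, any one of these sums deviates from its mean by more than $n^{2/3}$ with probability at most $2\exp(-n^{1/3}/2)$. Since $|\mathcal M_k|\le6^{n^{1/4}}$, there are only $\exp(O(Nn^{1/4}))$ such sums.

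*Part (iii).* The first two statements follow from Hoeffding's inequality. For (6), reveal the variables $x_t,y_t,V_t^i,\xi_t^i$ and the booster's coins one round at a time. Given the earlier rounds, $x_t$, the coins and the $V_t^i$, the prediction $\hat y_t$ is a function of $u=(y_t\xi_t^i)_{i\in R_k}$. The likelihood ratio of $u$ under $y_t=-1$ against $y_t=1$ is $\prod_i\Lambda(u^i)$. Therefore

$$\mathbf 1\{y_t=-1,\hat y_t=a\}-\frac p{1-p}\mathbf 1\{y_t=1,\hat y_t=a\}\,\Lambda_t^{R_k}$$

is a martingale difference sequence, bounded in absolute value by $3^N$. By Azuma's inequality, its sum exceeds $n^{2/3}$ in absolute value with probability at most $2\exp(-n^{1/3}/(2\cdot9^N))$.

For fixed $N$, the total failure probability is summable over $k$. The Borel–Cantelli lemma completes the proof. ∎
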